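# Non-Malleable Capacity Equals Secrecy Capacity for Two Byzantine Relays Without Clean Reference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends a message through $k\ge2$ relays over finite-alphabet memoryless channels. An honest relay forwards what it receives, but all the relays may be Byzantine. They know the code, share classical randomness and process whole blocks arbitrarily, but cannot communicate during transmission. There is no key and no clean reference. Such relays can always substitute a message fabricated in advance. We study the largest rate at which this is their only way to have a wrong message accepted, called the non-malleable capacity. We prove that it is at least the secrecy capacity against each relay separately, and that the two are equal in every two-relay network. For any number of relays with orthogonal links to the destination, it equals the largest secrecy capacity of a subnetwork. These expressions are multi-letter in general and single-letter when the second hop is noiseless. For two relays the capacity is then $\max_{P_X}\min\{I(X;U_1|U_2),I(X;U_2|U_1)\}$. At inverse-polynomial error, the codes have polynomial-size encoding and decoding circuits.

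## I. Introduction

A destination that hears a source only through relays needs to know whether it hears what was sent. If the two ends share a key, an authentication tag settles the matter. Without a key, the assurance must come from the structure of the network.

Most keyless schemes rest on something that the attacker cannot replace. In two-way relaying, each terminal checks the relay against its own transmission [2], [3]. In adversarial point-to-point and multiple-access channels, the honest sender has its own input to the receiver's channel [4], [5].

Cao, Wong, Lv, Gao and Yang [1] removed this support by routing everything through two untrusted relays. For an uncoded i.i.d. source, they characterized the channels on which one can detect all attacks whose joint conditional type asymptotically factors across the relays. They also showed that a common permutation by both relays is never detected. This leaves an operational question. If the source may use a code, how much information can it send with integrity against *all* attacks by non-communicating relays?

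One attack survives every code: the relays can simulate a transmission beforehand and replay it. The best possible guarantee is therefore that the destination obtains the true message, raises an alarm, or obtains a message unrelated to the true one. This is the non-malleability of Dziembowski, Pietrzak and Wichs [6]. When both hops are noiseless and each relay holds half of the codeword, the network is the split-state model. Cheraghchi and Guruswami [7] proved that its capacity is $1/2$, and explicit codes of rate near $1/3$ are given in [8]. Related work treats non-malleable secret sharing [9] and bitwise tampering with leakage [10].

The argument of [7] is a union bound over tampering functions, and noise puts it out of reach. Suppose that each relay hears the source through its own binary symmetric channel with crossover probability $0.1$. In $n$ uses the destination can distinguish only about $2^{0.74n}$ codewords, while each relay has $2^{n2^n}$ strategies. The relays' observations are also correlated in a way that the code designer does not control.

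We overcome both difficulties. To our knowledge, the following are the first capacity results for non-malleable communication through noisy relays.

1. In every finite-alphabet memoryless network of non-communicating relays, every rate below the secrecy capacity against the individual relays is achievable non-malleably. This follows from an outer code that makes repeated use of a secret sharing scheme non-malleable at an arbitrarily small loss of rate (Theorems 1 and 2).
2. For two relays this rate is optimal, whatever the channels. For any number of relays with orthogonal links to the destination, it is optimal once the destination may discard some relays (Theorem 1).
3. For a noiseless second hop, the capacity has a single-letter formula. It can be positive in networks that are manipulable in the sense of [1] (Sections IV and V).

Several ingredients come from earlier work. The secrecy capacity is that of a compound wiretap channel [11]. Our converse extends the observation that two-state non-malleable codes hide the message from each state [12]. Our masking map follows the generators of Babai, Nisan and Szegedy [13] and Impagliazzo, Nisan and Wigderson [14]. Multiparty communication bounds were applied to secret sharing in [15]. Union bounds over small witnesses appear in extractor theory [16], [17], and the separate treatment of likely outputs appears in [7].

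Section II gives the model and Section III the results. Section IV explains how to evaluate the capacity, Section V gives examples, and Section VI concludes. The proofs are in Appendices A–C.

## II. System Model

### A. Notation

All alphabets are finite, logarithms are binary, and $[k]=\{1,\dots,k\}$. For $A\subseteq[k]$ we write $U_A=(U_a)_{a\in A}$. The total variation distance between two laws, or between the laws of two random variables, is $d(\cdot,\cdot)$. The binary entropy function is $h$. The symbol $\bot$ denotes an alarm. We set $\mathrm{copy}(\mathsf{same},m)=m$, and $\mathrm{copy}(x,m)=x$ for $x\ne\mathsf{same}$.

### B. Channel Model

We use the network of [1], with a fixed number $k\ge2$ of relays. The source sends $X^n$ through a memoryless broadcast channel $P_{U_1\cdots U_k|X}$, and relay $a$ observes $U_a^n$. It then sends $V_a^n\in\mathcal U_a^n$ into a memoryless multiple-access channel $P_{Y|V_1\cdots V_k}$. The destination observes only $Y^n$. An honest relay sends $V_a^n=U_a^n$.

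The second hop is *orthogonal* if $Y=(Y_1,\dots,Y_k)$ and $P_{Y|V_1\cdots V_k}=\prod_aP_{Y_a|V_a}$. It is *noiseless* if $Y=(V_1,\dots,V_k)$.

A code consists of a message set $\mathcal M$, a randomized encoder into $\mathcal X^n$, and a deterministic decoder with output $\hat M\in\mathcal M\cup\{\bot\}$. Its rate is $n^{-1}\log|\mathcal M|$. The code is public, and the encoder's randomness is private to the source.

### C. Malicious Relays

An *attack* has the form
$$V_a^n=f_a(U_a^n,G),\qquad a\in[k].$$
The functions $f_a$ are arbitrary. The shared random variable $G$ is independent of the message, the encoder and the channel noise. This includes the permutation attack of [1]. We assume no stationarity, causality or factorization of types.

**Definition 1 (Secure code).** A code is *$\epsilon$-secure* if it has two properties.

1. With honest relays, $\Pr\{\hat M\ne m\}\le\epsilon$ for every transmitted message $m$.
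2. For every attack there is a random variable $T$ on $\mathcal M\cup\{\bot,\mathsf{same}\}$, whose law does not depend on the message, such that for every transmitted $m$,
$$d\big(\hat M,\mathrm{copy}(T,m)\big)\le\epsilon .$$

The *non-malleable capacity* $C_{\rm NM}$ is the supremum of the rates $R$ for which $\epsilon_n$-secure codes of length $n$ and rate at least $R$ exist for all large $n$, with $\epsilon_n\to0$.

Property 2 is the standard worst-case definition [6], [7]. It requires even the probability of an alarm to be nearly independent of the message.

## III. Main Results

**Definition 2 (Secrecy capacity).** With honest relays, let
$$C_{\rm sec}=\sup_{r\ge1}\ \sup_{P_{QX^r}}\ \frac1r\Big[I(Q;Y^r)-\max_{a\in[k]}I(Q;U_a^r)\Big],\tag{1}$$
where $Q$ is a finite auxiliary variable that affects the network only through $X^r$. For an orthogonal second hop and nonempty $A\subseteq[k]$, let $C_{\rm sec}(A)$ be the same quantity for the subnetwork with relays $A$ and output $Y_A$.

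**Theorem 1 (Non-malleable capacity).** *Consider a network as in Section II.*

1. *In every network, $C_{\rm NM}\ge C_{\rm sec}$. More precisely, fix $0<R<C_{\rm sec}$. For all large $n$ and all $\epsilon\in[2^{-n^{1/10}},1/2]$, there is an $\epsilon$-secure code of length $n$ and rate at least $R$. Its encoder and decoder have Boolean circuits of size polynomial in $n/\epsilon$.*
2. *If $k=2$, then $C_{\rm NM}=C_{\rm sec}$.*
3. *If the second hop is orthogonal, then $C_{\rm NM}=\max_{A\ne\emptyset}C_{\rm sec}(A)$.*
4. *If the second hop is noiseless, then*
$$C_{\rm NM}=\max_{A\ne\emptyset}\ \max_{P_X}\ \min_{a\in A}I(X;U_A|U_a).\tag{2}$$
*For two relays this reads*
$$C_{\rm NM}=\max_{P_X}\min\{I(X;U_1|U_2),\,I(X;U_2|U_1)\}.\tag{3}$$

Thus two relays that may rewrite everything in a coordinated way cost exactly as much rate as two relays that merely eavesdrop.

The main work lies in part 1. A wiretap code turns a block of channel uses into an approximate version of the following object.

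**Definition 3 (Sharing).** A *sharing* of a finite set $\Sigma$ is a channel from $\Sigma$ to $\mathcal U_1\times\dots\times\mathcal U_k$ for which the law of each single output component, or *share*, does not depend on the input.

The joint law of the shares is otherwise arbitrary.

**Theorem 2 (From secrecy to non-malleability).** *Fix $k\ge2$, $c\ge1$ and $\delta\in(0,1)$. Let $b$ be sufficiently large in terms of these constants, and let $b^8\le N\le2^b$. Suppose that the first hop is a sharing of $\Sigma=\{0,1\}^b$ with $|\mathcal U_a|\le2^{cb}$. Suppose that the second hop is a function $D:\prod_a\mathcal U_a\to\Sigma$ that recovers every input from its shares with probability at least $1-\eta$.*

*Then there is a $(2^{-b}+N\eta)$-secure code of length $N$ with at least $(1-\delta)Nb$ message bits. Its encoder and decoder have circuits of size $2^{O(b)}$.*

The code cuts the transmitted word into segments with separate random seeds, and the destination accepts only words whose public hash is zero. To analyze an attack, we resample $k$ different segments, holding relay $a$'s shares fixed in the $a$th one. With $t$ samples of each we obtain $t^k$ experiments, in which each relay has at most $t^{k-1}$ different views. The outcomes therefore have a short description, whatever the attack, and a union bound over these descriptions replaces the union bound over attacks. We deduce that an accepted forgery lies in a short list computable by one relay alone. Finally, we show that the choice within these lists is nearly independent of the message.

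The first proposition explains why Definition 1 allows unrelated messages.

**Proposition 1 (Replay is unavoidable).** *Suppose that a code has property 1 of Definition 1. For every random variable $T$ on $\mathcal M\cup\{\mathsf{same}\}$, some attack gives $d(\hat M,\mathrm{copy}(T,m))\le\epsilon$ for all $m$.*

The second gives the converse. Let $\Gamma_v$ be the law of $\hat M$ when the relays send fixed sequences $v=(v_1^n,\dots,v_k^n)$. Define the *influence* and *leakage* of relay $a$ by
$$\iota_a=\max_{v,v'}d(\Gamma_v,\Gamma_{v'}),\qquad \lambda_a=\max_{m,m'}d(P_{U_a^n|m},P_{U_a^n|m'}),$$
where $v$ and $v'$ may differ only in component $a$.

**Proposition 2 (Influence excludes knowledge).** *Every $\epsilon$-secure code satisfies $\iota_a\lambda_a\le3\epsilon+2/|\mathcal M|$ for all $a$.*

Secret transmission is unnecessary for the restricted attacks of [1]. Against all attacks, the message must be hidden from every relay that can affect the decision.

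## IV. Evaluating the Capacity

Suppose that the second hop is noiseless. The function
$$P_X\mapsto I(X;U_A|U_a)=H(U_A|U_a)-H(U_A|U_a,X)$$
is concave, since its first term is concave and its second is linear. For each $A$, the optimization in (2) is therefore a concave maximization over a simplex.

A nonnegative concave function on a simplex that vanishes at an interior point vanishes everywhere. Positivity can thus be checked at the uniform input. For two relays, $C_{\rm NM}>0$ if and only if neither $X-U_1-U_2$ nor $X-U_2-U_1$ is a Markov chain when $X$ is uniform.

## V. Numerical Examples

### A. Independent Noisy Observations

Let the second hop be noiseless. If two relays observe a bit through independent erasure channels with erasure probability $\alpha$, then $I(X;U_2|U_1)=\alpha(1-\alpha)H(X)$. Hence
$$C_{\rm NM}=\alpha(1-\alpha).$$
The network of [1, Sec. V-A] has $\alpha=0.1$ and capacity $0.09$. With $\alpha=1/2$ and a uniform input, we obtain the joint law shown to be manipulable in [1, Sec. V-B]. That network has the larger capacity $0.25$.

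For independent binary symmetric channels with crossover probability $\alpha$, concavity and symmetry give $C_{\rm NM}=h(2\alpha(1-\alpha))-h(\alpha)$. This is about $0.211$ at $\alpha=0.1$, and zero at $\alpha=0$.

### B. An Interfering Second Hop

Let $X=(U_1,U_2)\in\{0,1\}^2$. With a noiseless second hop, (3) gives one message bit per two transmitted bits, as in [7].

Now let $Y$ be $V_1\oplus V_2$ passed through a binary symmetric channel with crossover probability $\alpha$. A uniform $X$ and $Q=U_1\oplus U_2$ achieve $1-h(\alpha)$ in (1). This is also the Shannon capacity of the honest network, so non-malleability costs no rate.

### C. Discarding a Relay

Let $X=(U_1,U_2)\in\{0,1\}^2$ and $U_3=X$, with a noiseless second hop. Then $C_{\rm sec}=0$, but (2) gives $C_{\rm NM}=1$, attained at $A=\{1,2\}$. Part 2 of Theorem 1 therefore does not extend unchanged to three relays.

## VI. Conclusions

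With coding, a destination that has no key and no trusted path can confine non-communicating Byzantine relays to forwarding, causing an alarm, or substituting an unrelated message. We have determined the capacity for this task for two relays with arbitrary finite memoryless channels, and for any number of relays with an orthogonal second hop. For three or more relays with a general second hop, we have proved the lower bound $C_{\rm sec}$ but have not determined the capacity.

## Appendix A: Proofs of Propositions 1 and 2

### A. Proof of Proposition 1

The relays sample $T$ from their shared randomness. If $T=\mathsf{same}$, they behave honestly. Otherwise they use the shared randomness to simulate the encoder and the first hop on message $T$, and each sends its simulated observation. In both cases the decoder outputs $\mathrm{copy}(T,m)$ with probability at least $1-\epsilon$. ∎

### B. Proof of Proposition 2

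Choose $v,v'$ attaining $\iota_a$. Choose messages $m_0,m_1$ and a set $F$ with $\pi_{m_0}-\pi_{m_1}=\lambda_a$, where $\pi_m=\Pr\{U_a^n\in F\mid m\}$. Let relay $a$ send its component of $v$ if $U_a^n\in F$, and its component of $v'$ otherwise. The other relays send their components of $v$. Under message $m$, the output has law
$$O_m=\pi_m\Gamma_v+(1-\pi_m)\Gamma_{v'}.$$
Let $T$ be given by Definition 1. Some message $m_2$ has $\Gamma_v(m_2)+\Gamma_{v'}(m_2)\le2/|\mathcal M|$. Hence
$$\Pr\{T=\mathsf{same}\}\le O_{m_2}(m_2)+\epsilon\le2/|\mathcal M|+\epsilon.$$
The claim follows from $\iota_a\lambda_a=d(O_{m_0},O_{m_1})\le2\epsilon+\Pr\{T=\mathsf{same}\}$. ∎

## Appendix B: Proof of Theorem 2

In this appendix, implied constants depend only on $k,c,\delta$, and $b$ is large. We write $U_a$ for the whole *view* of relay $a$, meaning all of its shares.

Property 2 of Definition 1 is preserved under mixtures of attacks, so it suffices to treat deterministic maps $f_a$. Let $Z\in\Sigma^N$ be the transmitted word. Applying $D$ position by position, put
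$$Z'=D(f_1(U_1),\dots,f_k(U_k)),\qquad \hat Z=D(U_1,\dots,U_k).$$

### A. Preliminary Lemmas

For two laws $\mu,\nu$ of the views, let $\Delta(\mu,\nu)$ be the maximum of $|\mu(F)-\nu(F)|$ over *product events* $F=\{U_1\in F_1,\dots,U_k\in F_k\}$. This distance is jointly convex and satisfies the triangle inequality. Sections of product events are product events, so for views made of independent parts,
$$\Delta\Big(\bigotimes_i\mu_i,\bigotimes_i\nu_i\Big)\le\sum_i\Delta(\mu_i,\nu_i).\tag{4}$$
Independent sharings of the parts of a word form a sharing of the word. Any channel followed by a sharing is again a sharing.

For $\psi:\Sigma_1\times\dots\times\Sigma_k\to\mathbb R$, let
$$\mathrm{disc}(\psi)=\max\Big|\mathbb E\,\psi(z)\prod_ag_a(z)\Big|.$$
Here $z$ is uniform, and the maximum is over $\{0,1\}$-valued functions such that $g_a$ does not depend on $z_a$. This is a seminorm. The standard $k$-fold application of the Cauchy–Schwarz inequality [13] gives
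$$\mathrm{disc}(\psi)^{2^k}\le\mathbb E\prod_{\omega\in\{0,1\}^k}\psi(z_1^{\omega_1},\dots,z_k^{\omega_k}),\tag{5}$$
where the $2k$ entries $z_a^0,z_a^1$ are independent and uniform. We call the right side the *cube average* of $\psi$.

**Lemma 1.** *Apply independent sharings to $z_1,\dots,z_k$. Let $\mu$ be the law of the views when $z$ is uniform. Let $\nu$ be their law when $z$ has density proportional to $1+\psi\ge0$. If $\mathrm{disc}(\psi)\le1/2$, then $\Delta(\mu,\nu)\le4\,\mathrm{disc}(\psi)$.*

*Proof.* In the $a$th sharing, sample relay $a$'s share first, which requires no knowledge of $z_a$. Then, for each possible value of $z_a$, sample the other shares from their conditional law. Do this independently for each $a$. Once all these samples are fixed, the view of relay $a$ is a function of $z$ that does not depend on $z_a$.

For a product event $F$, the function $\varphi(z)=\Pr\{F\mid z\}$ is therefore an average of products $\prod_ag_a$. Both $|\mathbb E\psi\varphi|$ and $|\mathbb E\psi|$ are thus at most $\mathrm{disc}(\psi)$. Now use
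$$\nu(F)-\mu(F)=\frac{\mathbb E\psi\varphi-\mathbb E\psi\,\mathbb E\varphi}{1+\mathbb E\psi}.\qquad∎$$

The next lemma hides a long string from product events with a short seed.

**Lemma 2 (Masking).** *There are constants $\gamma>0$ and $K=k^r$, $r\ge1$, with the following property. For every large $L$ there are $s\in[L,\delta KL/3]$ and a bijection*
$$\Phi:\{0,1\}^s\times\{0,1\}^{KL-s}\to(\{0,1\}^L)^K,$$
*with polynomial-size circuits in both directions. Apply any independent sharings to the $K$ output pieces. For every $w$ and a uniform seed $S$, the views for $\Phi(S,w)$ and for a uniform word are at $\Delta$-distance at most $2^{-\gamma L}$.*

*Proof.* We describe $\Phi^{-1}$ on a complete $k$-ary tree of depth $r$ whose leaves hold the pieces. Put
$$L_0=L,\qquad \ell_j=\lfloor L_j/2^{k+2}\rfloor,\qquad L_{j+1}=kL_j-\ell_j.$$
A node at height $j+1$ receives $z_1,\dots,z_k\in\{0,1\}^{L_j}$ from its children. Regard the first $\lceil L_j/2\rceil$ bits of $z_a$ as an element $x_a$ of the field of order $2^{\lceil L_j/2\rceil}$. Let $y$ be the last $\ell_j$ bits of $z_k$, and let $\pi$ project a field element onto its first $\ell_j$ bits. The node *emits*
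$$e=y+\pi(x_1\cdots x_k)$$
and passes up all its input bits except $y$. This step is a bijection.

The emitted strings form $w$, and the string passed up by the root is the seed. For large $L$,
$$L\le s=L_r\le KL(1-2^{-k-3}/k)^r.$$
A suitable constant $r$ gives $s\le\delta KL/3$.

Fix $w$. If the string passed up by a node is uniform, then its input $(z_1,\dots,z_k)$ has density $1+\psi$, where
$$\psi=\sum_{\alpha\ne0}(-1)^{\alpha\cdot(e+y)}\chi_\alpha(x_1\cdots x_k),\qquad\chi_\alpha(x)=(-1)^{\alpha\cdot\pi(x)}.$$
Each $\chi_\alpha$ is a nontrivial additive character. In the cube average of one summand the factors involving $e+y$ cancel, leaving
$$\mathbb E\,\chi_\alpha\Big(\prod_a(x_a^0+x_a^1)\Big)=\Pr\Big\{\prod_{a<k}(x_a^0+x_a^1)=0\Big\}\le k2^{-L_j/2}.$$
By (5),
$$\mathrm{disc}(\psi)\le2^{\ell_j}(k2^{-L_j/2})^{2^{-k}}\le2\cdot2^{-L/2^{k+2}}.$$

With $w$ fixed, the string passed up by a node determines the leaves below it. The shares of those leaves therefore form a sharing of that string. Associate with the node the law of these shares when the string is uniform. By Lemma 1, this law is within $8\cdot2^{-L/2^{k+2}}$ of the product of its children's laws. Summing over the fewer than $K$ internal nodes by (4) proves the lemma with $\gamma=2^{-k-3}$. ∎

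The events that matter to the decoder are not product events. The next lemma approximates them by combinations of product events.

**Lemma 3 (List tests).** *Let $1\le\kappa\le N$. For each $a$ and $u_a$, let $\Lambda_a(u_a)\subseteq\Sigma^N$ have at most $2^\kappa$ elements. Let $F$ be one of the events*
$$\{Z'=\hat Z\},\qquad\Big\{Z'\in\bigcup_a\Lambda_a(U_a)\Big\},$$
*or their intersection. For any laws $\mu,\nu$ of the views,*
$$|\mu(F)-\nu(F)|\le2^{-\kappa}+2^{O(b\sqrt{N\kappa})}\Delta(\mu,\nu).$$

*Proof.* Call an event *simple* if it equals $E_1\cap\dots\cap E_N$, where each $E_j$ is determined by one report of $O(b)$ bits from each relay. A report may be any function of that relay's view. The event $\{Z'=\hat Z\}$ is simple, because each relay can report its $j$th share and its $j$th output.

Order each list. For nonempty $A\subseteq[k]$ and indices $(i_a)_{a\in A}$, consider the event that, for every $a\in A$, entry $i_a$ of $\Lambda_a(U_a)$ exists and equals $Z'$. This event is simple, since relay $a$ can also report the $j$th symbol of that entry, or a blank. Its intersection with $\{Z'=\hat Z\}$ is simple too. By inclusion–exclusion, $1_F$ is a signed sum of at most $(2^\kappa+1)^k\le2^{2k\kappa}$ indicators of simple events.

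We use the following result [18], [19]. For $0<\beta\le1/3$, some real polynomial of degree $O(\sqrt{N\log(1/\beta)})$ is within $\beta$ of the AND of $N$ bits at every point of $\{0,1\}^N$. Take $\beta=2^{-2k\kappa-\kappa-1}$, so that the degree is $d_0=O(\sqrt{N\kappa})$.

The Fourier expansion of this polynomial has at most $(N+1)^{d_0}=2^{O(bd_0)}$ terms, each with coefficient at most $2$ in absolute value. Substitute the indicators of $E_1,\dots,E_N$. Each character depends on at most $d_0$ reports per relay, so it is a signed sum of $2^{O(bd_0)}$ indicators of product events.

The probabilities of a simple event under $\mu$ and $\nu$ thus differ by at most $2\beta+2^{O(bd_0)}\Delta(\mu,\nu)$. Multiply by $2^{2k\kappa}$ and use $\kappa\le\sqrt{N\kappa}$. ∎

In a product space, a *line* is obtained by fixing all coordinates but one.

**Lemma 4.** *Let $E$ be an event in a product of at most $B$ finite probability spaces, and let $\rho,\tau\in(0,1)$. Let $E_0$ consist of the points of $E$ such that $E$ has conditional probability at least $\tau$ on every line through the point. If $\Pr(E)<(\rho\tau)^B$, then $\Pr(E_0)\le B\rho\Pr(E)$.*

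*Proof.* Discard points of probability zero and start with $E_0$. While the current set meets some line in conditional probability less than $\rho\tau$, delete its points on that line. Such a line meets $E_0$, so the deleted mass is at most $\rho$ times the mass of $E$ on the line. Each line is used at most once, and the lines in one direction partition the space. The total deleted mass is therefore at most $B\rho\Pr(E)$.

Suppose that a nonempty set remains. It has conditional probability at least $\rho\tau$ on every line that it meets. With $j$ factors, any such set has probability at least $(\rho\tau)^j$. Indeed, by induction each nonempty slice with the last coordinate fixed has probability at least $(\rho\tau)^{j-1}$, and the values with nonempty slices have probability at least $\rho\tau$. This contradicts $\Pr(E)<(\rho\tau)^B$. Hence all of $E_0$ is deleted. ∎

### B. Construction of the Code

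Take $K,\gamma$ from Lemma 2. We may assume that $K^2b^2$ divides $N$, by filling fewer than $K^2b^2$ positions with a fixed symbol and ignoring them at the decoder. Their shares act only as extra randomness for the attack. After this adjustment $N\ge b^8/2$. Set
$$B=Kb^2,\qquad L=\frac{N}{K^2b},\qquad p=2^{-2b},\qquad t=2^{6b},$$
$$q=6p^2t^k,\qquad\tau=p^2t^{-2k},\qquad\theta=(p^2\tau)^B.$$
Note that $\log(1/\theta)=\Theta(b^3)$.

Divide the $N$ positions into $B$ equal *segments*. Each segment consists of $K$ pieces of $L$ bits, and each piece occupies a whole number of positions. Let $\Phi_{\rm in}$ be the map of Lemma 2 for piece length $L$, with seed length $s$. Let $\Phi_{\rm out}$ be the map for piece length $L'=b^2(KL-s)=\Theta(Nb)$. A set $\mathcal C\subseteq\Sigma^N$ of valid words will be chosen below.

To encode $m$, the source takes two steps.

1. It draws a uniform seed $S_0$ and writes $\Phi_{\rm out}(S_0,m)=w=(w_1,\dots,w_B)$, with $w_i\in\{0,1\}^{KL-s}$.
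2. It draws uniform seeds $S_1,\dots,S_B$, conditioned on the word
$$Z=\big(\Phi_{\rm in}(S_1,w_1),\dots,\Phi_{\rm in}(S_B,w_B)\big)\tag{6}$$
lying in $\mathcal C$, and sends $Z$.

The decoder $\mathrm{Dec}$ returns $\bot$ outside $\mathcal C$. On $\mathcal C$ it inverts both maps and returns the message. There are at least $(1-\delta/3)^2Nb$ message bits, which suffices even after the adjustment of $N$.

An *array* is a family of pairs of words $(z_x,z'_x)$, indexed by $x\in[t]^k$, with two properties. Each segment of $z_x$ depends on at most one coordinate of $x$. Also $z'_x=D(v_{1,x},\dots,v_{k,x})$, where $v_{a,x}\in\mathcal U_a^N$ does not depend on $x_a$.

For fixed $w$, split $S_1,\dots,S_B$ into $k$ equal groups. Using (6), regard $\psi_w=p^{-1}1\{Z\in\mathcal C\}-1$ as a function of these $k$ groups.

**Lemma 5.** *There is a set $\mathcal C$, with a membership circuit of size $2^{O(b)}$, such that:*

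1. *no array has $q$ indices $x$ whose $2q$ words $z_x,z'_x$ are distinct and all lie in $\mathcal C$;*
2. *$\mathrm{disc}(\psi_w)\le2^{-\Omega(Nb)}$ for every $w$.*

*Proof.* Identify $\Sigma^N$ with the field of order $2^{Nb}$, and draw a uniform polynomial of degree less than $2q$. Let $\mathcal C$ be the set of points where the first $2b$ bits of its value vanish. The events $\{z\in\mathcal C\}$ have probability $p$ and are $2q$-wise independent. Since $q=2^{O(b)}$ and $N\le2^b$, the circuit bound holds.

An array is described by $O(t^{k-1}Nb)$ bits. Property 1 therefore fails with probability at most
$$2^{O(t^{k-1}Nb)}\binom{t^k}{q}p^{2q}\le2^{O(t^{k-1}Nb)}(\mathrm e/6)^q.$$
This tends to zero, because $q=6\cdot2^{2b}t^{k-1}$ and $Nb\le b2^b$.

For property 2, each group of seeds ranges over $J=2^{sB/k}\ge2^{Nb/(kK)}$ values. Let $X_w\ge0$ be the cube average of $\psi_w$, and put $g=Nb$. Expand $X_w^g$ as an average over $g$ independent cubes, which have $2kg$ entries in all. The values of $\psi_w$ at distinct points have mean zero and are $2q$-wise independent, and $2^kg\le2q$. A term therefore has mean zero if some vertex occurs exactly once.

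Thus, in a term with nonzero mean, every cube has an entry equal to some other entry. At least $g/2$ entries then repeat an earlier one. This has probability at most $2^{2kg}(2kg/J)^{g/2}$. Since $|\psi_w|\le1/p$,
$$\mathbb EX_w^g\le\Big[p^{-2^k}4^k(2kg/J)^{1/2}\Big]^g\le J^{-g/3}.$$
Markov's inequality gives $\Pr\{X_w>J^{-1/6}\}\le J^{-g/6}$. There are at most $2^g$ values of $w$. By a union bound and (5), property 2 also holds with probability tending to one. ∎

Fix such a set $\mathcal C$. We use three laws for the word and its shares.

- Under $\mu_*$, the word $Z$ is uniform on $\Sigma^N$.
- Under $\mu_w$, it is given by (6) with independent uniform seeds.
- The law $\nu_w$ is $\mu_w$ conditioned on $Z\in\mathcal C$.

The segments are independent under $\mu_*$ and under $\mu_w$. Property 2 and Lemma 1 give
$$\mu_w(Z\in\mathcal C)\ge p/2,\qquad\Delta(\nu_w,\mu_w)\le2^{-\Omega(Nb)}.\tag{7}$$
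In particular, the encoder is well defined.

### C. Accepted Forgeries Lie in Short Lists

Fix an attack, and let $\mathcal F=\{Z'\in\mathcal C,\ Z'\ne Z\}$. Write $U^{(i)}$ for all the shares in segment $i$, and $U_a^{(i)}$ for those of relay $a$. Write $U^{(I)}$ for all the shares in a set $I$ of segments.

Fix $w$. At a realization $u$ of the shares, call segment $i$ *critical for relay $a$* if
$$\mu_w\Big(Z'=Z'(u)\ \Big|\ U_a^{(i)}=u_a^{(i)},\ U^{(j)}=u^{(j)}\text{ for all }j\ne i\Big)<\tau.\tag{8}$$
Thus resampling what relay $a$ does not see in that segment almost always changes $Z'$.

**Lemma 6.** *Under $\nu_w$, the probability that $\mathcal F$ occurs and every relay has at least $k$ critical segments is at most $40B^kp$.*

*Proof.* On this event we can greedily choose distinct $i_1,\dots,i_k$ with $i_a$ critical for relay $a$. Fix one such tuple. Let $E$ be the event that $Z\in\mathcal C$, that $\mathcal F$ occurs, and that $i_a$ is critical for $a$ for every $a$. By (7), it suffices to prove $\mu_w(E)\le20p^2$.

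Under $\mu_w$, sample the seeds and shares outside these $k$ segments. For each $a$, sample $U_a^{(i_a)}$. Conditionally on it, sample $t$ independent copies of the seed and shares of segment $i_a$.

For $x\in[t]^k$, form the experiment that uses copy $x_a$ in segment $i_a$ for each $a$. Call its transmitted and received words $Z_x$ and $Z'_x$. Each experiment has law $\mu_w$. The view of relay $a$ does not depend on $x_a$, so $(Z_x,Z'_x)_x$ is an array. Call $x$ *marked* if $E$ holds in its experiment.

Let $x\ne x'$, and choose $a$ with $x_a\ne x'_a$. Condition on everything sampled except copy $x_a$ of segment $i_a$. This fixes experiment $x'$. The remaining seed is still uniform, because it is independent of relay $a$'s shares. Hence $Z_x=Z_{x'}$ has conditional probability at most $2^{-s}\le\tau$.

Next, if the conditional probability of $Z'_x=Z'_{x'}$ is at least $\tau$, then (8) shows that $x$ is unmarked whenever this equality holds. In either case,
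$$\Pr\{x\text{ is marked and }Z'_x=Z'_{x'}\}\le\tau.$$
Except with probability $2\tau t^{2k}=2p^2$, the marked indices therefore have distinct words $Z_x$ and distinct words $Z'_x$.

When this holds, each marked pair $\{Z_x,Z'_x\}$ consists of two different words of $\mathcal C$ and meets at most two other marked pairs. From $3q$ marked indices we could greedily choose $q$ disjoint pairs, contrary to Lemma 5. Taking the expected fraction of marked indices gives
$$\mu_w(E)\le3q/t^k+2p^2=20p^2.\qquad∎$$

**Lemma 7.** *There are lists $\Lambda_a(u_a)\subseteq\Sigma^N$ of size $2^{O(N/b)}$, depending on the attack but not on $w$, such that for every $w$,*
$$\nu_w\Big(\mathcal F\text{ and }Z'\notin\bigcup_a\Lambda_a(U_a)\Big)=O(B^{k+1}p).\tag{9}$$

*Proof.* For a relay $a$ and a set $I$ of fewer than $k$ segments, define
$$P_w^{a,I}(z)=\mu_w(Z'=z\mid U_a,U^{(I)}),\qquad P_*^{a,I}(z)=\mu_*(Z'=z\mid U_a,U^{(I)}).$$
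Both are defined at every realization possible under $\mu_w$, since such a realization is also possible under $\mu_*$.

Let $\Lambda_a(u_a)$ contain every $z$ for which $P_*^{a,I}(z)\ge\theta/2$ for some such $I$ and some value of $U^{(I)}$ compatible with $u_a$. Its size is at most
$$B^k\cdot2^{k^2cNb/B}\cdot\frac2\theta=2^{O(N/b)}.$$

Fix $a$ and $I$. Conditionally on $(U_a,U^{(I)})$, the shares of the other segments are independent under $\mu_w$. The probability in (8) is the conditional probability of a level set of $Z'$ on a line of this product space. Apply Lemma 4 with $\rho=p^2$ to each level set of probability less than $\theta$, and sum. This gives
$$\mu_w\Big(\text{no }i\notin I\text{ is critical for }a,\ \ P_w^{a,I}(Z')<\theta\Big)\le Bp^2.\tag{10}$$

We next claim that
$$\mu_w\Big(P_w^{a,I}(Z')\ge\theta,\ \ P_*^{a,I}(Z')<\theta/2\Big)\le p^2.\tag{11}$$
Condition $\mu_w$ and $\mu_*$ on the same value of $U^{(I)}$, and call the resulting laws of the views $\mu'$ and $\mu''$. Lemma 2 and (4) give $\Delta(\mu',\mu'')\le B2^{-\gamma L}$. By the sharing property, $U_a$ has the same law under both.

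The event in (11) now has the form $F=\{Z'\in\Lambda^-(U_a)\}$, where
$$\Lambda^-(U_a)=\{z:P_w^{a,I}(z)\ge\theta,\ P_*^{a,I}(z)<\theta/2\}.$$
This list has at most $1/\theta$ elements. Summing over it and averaging over $U_a$ shows that $\mu''(F)\le\mu'(F)/2$. Lemma 3 with $\kappa=\log(1/\theta)=\Theta(b^3)$ then gives
$$\mu'(F)\le2\big(\mu'(F)-\mu''(F)\big)\le2\theta+2B\,2^{O(b^{5/2}\sqrt N)-\gamma L}.$$
Since $L=\Theta(N/b)$ and $N\ge b^8/2$, we have $b^{5/2}\sqrt N/L=O(b^{-1/2})$. The right side is therefore at most $p^2$ for large $b$, which proves (11).

There are at most $kB^k$ pairs $(a,I)$. By (7), the union of all the events in (10) and (11) has $\nu_w$-probability $O(B^{k+1}p)$. Suppose that $\mathcal F$ occurs outside this union and outside the event of Lemma 6. Some relay $a$ then has fewer than $k$ critical segments. Let $I$ be the set of these segments. Avoiding the event in (10) gives $P_w^{a,I}(Z')\ge\theta$, and avoiding the event in (11) gives $P_*^{a,I}(Z')\ge\theta/2$. Hence $Z'\in\Lambda_a(U_a)$. ∎

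### D. Completion of the Proof

Let $\nu^m$ and $\mu^m$ be the averages of $\nu_w$ and $\mu_w$ over $w=\Phi_{\rm out}(S_0,m)$. The actual law under message $m$ is $\nu^m$.

Each outer piece consists of $b^2$ of the strings $w_i$. Applying $\Phi_{\rm in}$ to them with fresh seeds, and sharing the results, is a sharing of that piece. A uniform $w$ produces $\mu_*$. Lemma 2 therefore gives $\Delta(\mu^m,\mu_*)\le2^{-\gamma L'}$. Together with (7),
$$\Delta(\nu^m,\mu_*)\le2^{-\Omega(Nb)}\qquad\text{for every }m.\tag{12}$$

Using the lists of Lemma 7, define a function of the views by
$$\widetilde T=\begin{cases}\mathsf{same},&Z'=\hat Z,\\ \mathrm{Dec}(Z'),&Z'\ne\hat Z\text{ and }Z'\in\bigcup_a\Lambda_a(U_a),\\ \bot,&\text{otherwise.}\end{cases}$$
Let $T$ have the law of $\widetilde T$ under $\mu_*$. This law does not depend on the message.

For $\mathcal E\subseteq\mathcal M$, consider the list event for the lists $\Lambda_a\cap\mathrm{Dec}^{-1}(\mathcal E)$. Removing its intersection with $\{Z'=\hat Z\}$ leaves exactly $\{\widetilde T\in\mathcal E\}$. Apply Lemma 3 with $\kappa=\Theta(N/b)$ and use (12). For each of the three events in that lemma, the probabilities under $\nu^m$ and $\mu_*$ differ by at most
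$$2^{-\kappa}+2^{O(N\sqrt b)-\Omega(Nb)}\le p.$$
Every set of outcomes, or its complement, omits $\bot$. The law of $\widetilde T$ under $\nu^m$ is therefore within $3p$ of the law of $T$.

Under $\nu^m$ we have $\hat Z=Z$ except with probability $N\eta$, which proves reliability. If $\hat Z=Z$ and the event in (9) does not occur, then $\mathrm{Dec}(Z')=\mathrm{copy}(\widetilde T,m)$. Consequently,
$$d\big(\mathrm{Dec}(Z'),\mathrm{copy}(T,m)\big)\le N\eta+O(B^{k+1}p)\le N\eta+2^{-b-1}.$$

Finally, implement the second encoding step by at most $2^{3b}$ independent trials, sending a fixed word if all fail. By (7), this changes the law of $Z$ by at most $(1-p/2)^{2^{3b}}\le2^{-b-1}$. The encoder and decoder then have circuits of size $2^{O(b)}$. ∎

## Appendix C: Proof of Theorem 1

### A. Proof of Achievability

Fix $R<R_1<C_{\rm sec}$ and $\delta\in(0,1)$ with $(1-\delta)R_1>R$. We begin with a standard compound wiretap code.

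**Lemma 8.** *There is $c_1>0$ such that, for all large $\ell$, some code of length $\ell$ with $b=\lceil R_1\ell\rceil$ message bits has the following properties. For every message, the error with honest relays is at most $\eta_0=2^{-c_1\ell}$, and the law of each $U_a^\ell$ is within $\eta_0$ of a law that does not depend on the message. The encoder uses $O(\ell)$ fair random bits, and the decoder always outputs a message.*

*Proof.* By (1), choose $r$, $P_{QX^r}$ and $R'$ with
$$rR'>\max_aI(Q;U_a^r),\qquad r(R_1+R')<I(Q;Y^r).$$
By continuity, we may take $P_{X^r|Q}$ to have dyadic entries. For each of $2^{b+1}$ messages, draw $2^{\lceil R'\ell\rceil}$ independent words from $P_Q^{\lfloor\ell/r\rfloor}$. The encoder picks one of its message's words uniformly, passes it through $P_{X^r|Q}$, and pads with a fixed symbol.

We use two standard facts about random codebooks on a finite memoryless channel. At a fixed rate below the mutual information, the expected decoding error is exponentially small [20]. At a fixed rate above it, the expected total variation distance between the output law and the i.i.d. output law is exponentially small [21], [22].

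Hence the sum of the decoding error and the $k$ distances, averaged over messages and codebooks, is exponentially small. Fix a codebook that does no worse than the average, and keep the better half of the messages. ∎

Represent each use of the second hop as $Y=\phi(V_1,\dots,V_k)$, where the functions $\phi$ are i.i.d. random elements of a finite set. Append the $\ell$ functions of a block to relay 1's observation. Let $D$ apply these functions to the relay symbols and then run the decoder of Lemma 8. Each augmented observation has $O(b)$ bits. A real attack is an attack on the augmented observations in which relay 1 neither reads nor changes the functions.

Given the inner message, pass each augmented observation through a maximal coupling to its message-independent reference law. This produces an exact sharing of $\{0,1\}^b$, and it changes the joint law by at most $k\eta_0$. The map $D$ recovers the input of this sharing with error at most $(k+1)\eta_0$.

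Take $\ell=\lceil c_2\log(n/\epsilon)\rceil$ for a large constant $c_2$, and $N=\lfloor n/\ell\rfloor$. Fill the remaining channel uses with a fixed symbol and ignore them. Since $\log n\le b=O(n^{1/10})$, we have $b^8\le N\le2^b$ for large $n$.

Apply Theorem 2 to the exact sharing, and use the resulting outer code with the real inner code. For every message and attack, the real and exact experiments differ by at most $Nk\eta_0$. The total error is at most
$$2^{-b}+(2k+1)N\eta_0\le\epsilon$$
when $c_2$ is large. The rate is at least $(1-\delta)R_1(1-\ell/n)\ge R$. The inner code can be implemented by tables of size $2^{O(\ell)}$, so all circuits have size polynomial in $n/\epsilon$. This proves part 1.

For an orthogonal second hop, the destination may ignore every output outside a set $A$. Part 1 then gives $C_{\rm NM}\ge C_{\rm sec}(A)$ whenever $|A|\ge2$. If $|A|=1$, then $C_{\rm sec}(A)=0$ by data processing.

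### B. Proof of the Converse

Consider $\epsilon$-secure codes with rate bounded away from zero, as $n\to\infty$ and $\epsilon\to0$. Let $M$ be uniform on $\mathcal M$. Put
$$\zeta=\sqrt{3\epsilon+2/|\mathcal M|}\to0,\qquad A=\{a:\lambda_a\le\zeta\}.$$

For $a\in A$, the law of $(M,U_a^n)$ is within $\zeta$ of the product of its marginals. We can therefore couple $M$ to a uniform $M'$, independent of $U_a^n$, with $\Pr\{M\ne M'\}\le\zeta$. Fano's inequality gives
$$I(M;U_a^n)=H(M'|U_a^n)-H(M|U_a^n)\le H(M'|M)\le1+\zeta\log|\mathcal M|.\tag{13}$$

For $a\notin A$, Proposition 2 gives $\iota_a\le\zeta$. Let these relays send fixed sequences while those in $A$ remain honest, and call the channel output $\widetilde Y^n$. The decoding error is at most $\epsilon+k\zeta$, so
$$I(M;\widetilde Y^n)\ge(1-\epsilon-k\zeta)\log|\mathcal M|-1.\tag{14}$$
Since $M-U_A^n-\widetilde Y^n$ is a Markov chain, (13) and (14) force $|A|\ge2$ for large $n$.

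If $k=2$, both relays are thus in $A$, and $\widetilde Y^n$ is the honest output. Taking $Q=M$ and $r=n$ in (1) gives
$$nC_{\rm sec}\ge\big(1-\epsilon-(k+1)\zeta\big)\log|\mathcal M|-2.\tag{15}$$
This proves part 2.

If the second hop is orthogonal, the outputs outside $A$ are independent of $(M,Y_A^n)$ when their inputs are fixed. Hence $I(M;\widetilde Y^n)=I(M;Y_A^n)$, and (15) holds with $C_{\rm sec}(A)$ in place of $C_{\rm sec}$. This proves part 3.

Finally, let the second hop be noiseless. For any nonempty $A$, any $a\in A$ and any $P_{QX^r}$,
$$\begin{aligned}I(Q;U_A^r)-I(Q;U_a^r)&=I(Q;U_A^r|U_a^r)\le I(X^r;U_A^r|U_a^r)\\&\le\sum_{j=1}^rI(X_j;U_{A,j}|U_{a,j})\le r\,I(X;U_A|U_a).\end{aligned}$$
The second inequality uses memorylessness. The last uses the concavity noted in Section IV, with $P_X=r^{-1}\sum_jP_{X_j}$, which is the same law for every $a$. Conversely, $r=1$ and $Q=X$ attain the single-letter expression. Therefore
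$$C_{\rm sec}(A)=\max_{P_X}\min_{a\in A}I(X;U_A|U_a),$$
and part 4 follows from part 3. ∎

## References

[1] R. Cao, T. F. Wong, T. Lv, H. Gao and S. Yang, "Detecting Byzantine attacks without clean reference," *IEEE Trans. Inf. Forensics Security*, 2016. arXiv:1607.05332.

[2] X. He and A. Yener, "Strong secrecy and reliable Byzantine detection in the presence of an untrusted relay," arXiv:1004.1423.

[3] E. Graves and T. Wong, "A coding approach to guarantee information integrity against a Byzantine relay," arXiv:1302.0059.

[4] O. Kosut and J. Kliewer, "Authentication capacity of adversarial channels," *Proc. IEEE ITW*, 2018.

[5] N. Sangwan, M. Bakshi, B. K. Dey and V. M. Prabhakaran, "Byzantine multiple access," arXiv:1904.11925.

[6] S. Dziembowski, K. Pietrzak and D. Wichs, "Non-malleable codes," *Proc. ICS*, 2010.

[7] M. Cheraghchi and V. Guruswami, "Capacity of non-malleable codes," *Proc. ITCS*, 2014. arXiv:1309.0458.

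[8] D. Aggarwal, B. Kanukurthi, S. L. B. Obbattu, M. Obremski and S. Sekar, "Rate one-third non-malleable codes," *Proc. ACM STOC*, 2022.

[9] V. Goyal and A. Kumar, "Non-malleable secret sharing," *Proc. ACM STOC*, 2018.

[10] F. Lin, R. Safavi-Naini, M. Cheraghchi and H. Wang, "Non-malleable codes with leakage and applications to secure communication," preprint, 2017.

[11] Y. Liang, G. Kramer, H. V. Poor and S. Shamai, "Compound wiretap channels," *EURASIP J. Wireless Commun. Netw.*, 2009.

[12] D. Aggarwal, S. Dziembowski, T. Kazana and M. Obremski, "Leakage-resilient non-malleable codes," *Proc. TCC*, 2015.

[13] L. Babai, N. Nisan and M. Szegedy, "Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs," *J. Comput. Syst. Sci.*, vol. 45, 1992.

[14] R. Impagliazzo, N. Nisan and A. Wigderson, "Pseudorandomness for network algorithms," *Proc. ACM STOC*, 1994.

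[15] A. Kumar, R. Meka and A. Sahai, "Leakage-resilient secret sharing against colluding parties," *Proc. IEEE FOCS*, 2019.

[16] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, vol. 17, 1988.

[17] R. Mrazović, "Extractors in Paley graphs: a random model," *European J. Combin.*, 2016.

[18] H. Buhrman, R. Cleve, R. de Wolf and C. Zalka, "Bounds for small-error and zero-error quantum algorithms," *Proc. IEEE FOCS*, 1999.

[19] R. de Wolf, "A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions," arXiv:0802.1816.

[20] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[21] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

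[22] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, 2013.
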